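# A Mistake Bound for Every Subpopulation: How and Why

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that makes few mistakes overall may still make all of them on one rare subpopulation. Shalev-Shwartz and Wexler proposed to protect rare examples by minimizing the maximal loss, a protection that rests on clean labels and i.i.d. sampling. We show that rare examples can be protected without either assumption. For every hypothesis class on a domain of $n$ points we construct a deterministic online learner with the following guarantee. Let an adaptive adversary choose the examples and flip each label with probability at most $(1-\beta)/2$. Then, with high probability, on *every* subset $G$ of the domain the learner departs from the true label only $O(k\log n/\beta^2)$ times, where $k$ is the VC dimension of the class restricted to $G$. The learner is given no list of subpopulations. The bound does not depend on the dimension of the whole class, the frequency of $G$, or the number of rounds, and it is optimal in the worst case. Serving all subsets of dimension at most $k$ takes time $n^{O(k)}$ per round and requires only consistency tests on $O(k)$ examples. We extend the result to regression, contextual bandits and adversarial outliers, and show that typical examples lower the dimension paid for rare ones.

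## 1. Introduction

Consider online classification over a known domain $\mathcal X$ of at most $n$ points, $n\ge2$, such as a pool of unlabeled images. We are given a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ that contains an unknown target $h^*$. In round $t$ the environment presents a point $x_t$, the learner predicts $\hat y_t$, and then it receives a label $y_t$. The label is $h^*(x_t)$, flipped by a fresh coin with probability at most $(1-\beta)/2$, where $\beta\in(0,1]$. This is known as Massart noise. The environment knows $h^*$, the learner and the past, and may use them to choose both the point and the flip probability. For $G\subseteq\mathcal X$ let

$$
M(G)=\bigl|\{t: x_t\in G,\ \hat y_t\ne h^*(x_t)\}\bigr|,\qquad \dim(G)=\max\{1,\mathrm{VC}(\mathcal H|_G)\}. \tag{1}
$$

The usual goal is to keep $M(\mathcal X)$ small. Exponential weights achieve $O(\dim(\mathcal X)\log n/\beta^2)$ mistakes in expectation (Ben-David et al., 2009), but this allows all the mistakes to fall on one rare and simple subpopulation. A more demanding goal is to minimize

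$$
M_{\max}=\max_{G\subseteq\mathcal X}\ \frac{M(G)}{\dim(G)} . \tag{2}
$$

When $M_{\max}$ is small, each subpopulation pays only for its own complexity.

Shalev-Shwartz and Wexler (2016) obtained a protection of this kind, for clean i.i.d. data, by minimizing the maximal loss over the sample. A hypothesis that fits the whole sample fits each part of it, so the learner need not know which part is rare. Three difficulties separate this observation from a bound on (2).

1. There are too many subpopulations. Methods that compete on a family of groups pay for the size or the VC dimension of that family, and the sets of dimension one alone can form an exponentially large family.
2. Consistency is not enough without i.i.d. sampling. Even for thresholds on a line, a consistent learner may err on every point. Sampling is not i.i.d. whenever examples are chosen in response to the learner, as in hard example mining or in bandit problems.
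3. With noisy labels the target itself is not consistent. Returning to the average loss lets the learner fit the noise in the typical examples at the expense of the rare ones. Shalev-Shwartz and Wexler accordingly assume that there are fewer outliers than rare examples, which rules out a constant noise rate on a very rare subpopulation.

We overcome all three difficulties.

1. We give a learner with $M_{\max}=O(\log(n/\delta)/\beta^2)$ with probability $1-\delta$. If we ask only for subpopulations of bounded dimension, it runs in polynomial time. It can also be wrapped around any existing online learner, whose total number of mistakes it preserves up to a factor $O(1/\beta)$ and an additive term. The key is a combinatorial fact: if *any* predictor errs often on a set of dimension $k$, then one of $n^{O(k)}$ fixed online rules flags many of its mistakes and raises no false alarm.
2. We show that the bound is optimal in the worst case, and that average loss minimization and Bayesian prediction under any prior can be exponentially worse. We also prove an online, noisy counterpart of the typical-versus-rare theorem of Shalev-Shwartz and Wexler, with any number of stages.
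3. We show that $K$ adversarial outliers, on top of the random noise, cost an additive $O(K/\beta)$ mistakes.

Section 2 explains how the learner works, Section 3 explains why its guarantee is the right one, and Section 4 treats outliers. Proofs are in the appendix. Logarithms are natural and $C$ denotes a universal constant.

## 2. How

The learner has two parts. A family of *critics* watches its predictions and objects to some of them, without looking at the labels. A *forecaster* uses the noisy labels to ensure that a critic that is always right seldom has anything to object to. We will see that many mistakes on a set of low dimension would create exactly such a critic.

**The critics.** We describe them abstractly, so that they also serve for regression. Let $\mathcal A$ be a finite set of *statements*, each of which a hypothesis either satisfies or does not. In each round the learner makes a *claim* $a_t\in\mathcal A$. In classification, the statements have the form "$h(x)=y$", and the claim is "$h(x_t)=\hat y_t$".

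The next definition refers to nested classes $V_1\supseteq V_2\supseteq\cdots$, where $V_t$ is fixed before round $t$. Except in Section 3.2, we take $V_t=\mathcal H$ for all $t$.

**Definition 1 (Table).** Fix positive integers $r$ and $B$. A *pattern* is a set of at most $r$ statements, and a hypothesis satisfies it if it satisfies all of them. A table keeps a counter $c(\sigma)$ for every pattern $\sigma$, initially zero. The *level* of $\sigma$ is $\lfloor c(\sigma)/B\rfloor$. Round $t$ proceeds as follows.

- At the start of the round, the counter of every pattern that no member of $V_t$ satisfies is set to $\infty$.
- During the round, $\sigma$ *doubts* a statement $a$ if $\sigma\cup\{a\}$ is a pattern of strictly higher level than $\sigma$.
- At the end of the round, the counter of every pattern that doubted $a_t$ is increased by one.

A hypothesis is *refuted* if it satisfies a pattern whose counter is at least $rB$.

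Initially, a pattern doubts only statements that contradict it within the class. A pattern that often doubts the learner rises in level, and its subpatterns then begin to doubt it in turn.

For an illustration, suppose that at most one point of $G$ can be positive, and that the learner keeps predicting $+1$ on $G$. For each unseen $x\in G$, the pattern consisting of "$h(x)=1$" doubts all these claims. If one of these patterns is true, it has been right against the learner many times. If all are false, then the empty pattern, which has come to doubt them, will be right when their points arrive. A critic records a sequence of such handovers.

**Definition 2 (Critic).** A critic is a chain of patterns $\sigma_0\supseteq\sigma_1\supseteq\dots\supseteq\sigma_{r-1}$. In a given round it *objects* to $a$ if, for some $j$, the pattern $\sigma_j$ is at level exactly $j$ and doubts $a$.

A critic is specified by listing each statement of $\sigma_0$ with the last index at which it appears. Hence there are at most $(r|\mathcal A|+1)^r$ critics. The following two lemmas hold for every sequence of claims.

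**Lemma 1.** *Suppose that $h\in V_T$ is refuted at the end of round $T$. Then some critic objects to the learner's claim in at least $rB$ of the rounds $1,\dots,T$, and in none of these $T$ rounds objects to a statement that $h$ satisfies.*

**Lemma 2.** *Let $r=16k$ with $k\ge1$, and suppose that $h$ is not refuted at the end of round $T$. Let $E\subseteq\{t_0,\dots,T\}$, and for each $t\in E$ let $b_t$ be a statement that $h$ satisfies. Call $J\subseteq E$ shattered if, for every $J'\subseteq J$, some member of $V_{t_0}$ satisfies $a_t$ for all $t\in J'$ and $b_t$ for all $t\in J\setminus J'$. If no set of size $k+1$ is shattered, then $|E|<32rB$.*

In classification, $E$ will be the set of mistakes on $G$, and $b_t$ will state the true label of $x_t$. The two lemmas then say that $32rB$ mistakes on a set of dimension $k$ produce a critic with $rB$ correct objections and no false one.

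**The forecaster.** Let the labels lie in $[-1,1]$. Let $\mu_t$ be the conditional mean of $y_t$ given everything determined before it is drawn. Each critic $e$ has a scale $\gamma_e\in(0,1]$ and a weight $w_e$. The initial weights $\omega_e>0$ sum to at most one.

In each round, critic $e$ announces a nonempty closed interval $I_e\subseteq[-1,1]$ that it believes contains $\mu_t$. Let $s_e(p)$ be the signed displacement from $p$ to the nearest point of $I_e$, clipped to $[-\gamma_e,\gamma_e]$. The forecaster outputs the smallest $p_t\in[-1,1]$ such that

$$
\sum_e w_e\, s_e(p_t)=0. \tag{3}
$$

A root exists because the sum is continuous, nonnegative at $-1$ and nonpositive at $1$. After receiving the label, the forecaster updates

$$
w_e\leftarrow w_e\bigl(1+s_e(p_t)(y_t-p_t)/16\bigr). \tag{4}
$$

For use in Section 4, we allow up to $K$ labels to be replaced by arbitrary values in $[-1,1]$ after they are drawn. Until then, $K=0$.

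**Lemma 3.** *With probability at least $1-\delta$, the following holds for every critic $e$ and every $T$. If $\mu_t\notin I_e$ in $U$ of the first $T$ rounds, then the number of rounds $t\le T$ in which $p_t$ is at distance at least $\gamma_e$ from $I_e$ is at most*

$$
\frac{64}{\gamma_e^2}\log\frac1{\omega_e\delta}+\frac{10(U+K)}{\gamma_e}.
$$

Our algorithm, Learning with Critics (LWC), runs one table for each dimension $k\le k_{\max}$. It passes all their critics to one forecaster and predicts the sign of $p_t$. The pseudo-code is in Section 2.3.

**Theorem 1.** *Let $\delta\in(0,1)$ and $1\le k_{\max}\le n$, and define*

$$
\Phi(k)=C\,\frac{k\log n+\log(1/\delta)}{\beta^2}.
$$

*For every class, target and environment, with probability at least $1-\delta$, over the entire run of LWC,*

$$
M(G)\le\Phi(\dim(G))\qquad\text{for every }G\subseteq\mathcal X\text{ with }\dim(G)\le k_{\max}.
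$$

*LWC is deterministic and performs $n^{O(k_{\max})}$ arithmetic operations per round. It accesses $\mathcal H$ only through $n^{O(k_{\max})}$ initial calls to an oracle that decides whether at most $16k_{\max}$ labeled points are consistent with some hypothesis.*

*If LWC is also given a base learner, then on the same event its total number of mistakes is at all times $O(M_{\rm base}/\beta+\log(2/\delta)/\beta^2)$, where $M_{\rm base}$ counts the base learner's mistakes so far.*

Taking $k_{\max}=n$ covers every subset of the domain. The set $G$ may be chosen after the run, with knowledge of the target and the noise.

**Example 1.** Let $\mathcal H$ be the monotone classifiers on the grid $\{1,\dots,q\}^b$. The dimension of a nonempty set is the size of its largest antichain, so the whole grid has dimension at least $q^{b-1}/b$. Each of the exponentially many chains has dimension one. For constant $\beta$ and $\delta$, LWC with $k_{\max}=1$ makes $O(b\log q)$ mistakes on every chain, in time polynomial in the size of the grid.

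### 2.1 Classification from a Sample

For i.i.d. examples the sample can serve as the domain, so no finiteness assumption is needed.

**Corollary 1.** *Let the domain be arbitrary. Draw $m\ge2$ i.i.d. examples with marginal $\mathcal D$ and Massart noise, and let $1\le k\le m$. There is a randomized predictor, using $m^{O(k)}$ operations and oracle calls per test point, with the following property. Whenever $\mathcal D=(1-\lambda)\mathcal D_1+\lambda\mathcal D_2$ and $\mathcal D_2$ is supported on a set of dimension at most $k$, its expected disagreement with $h^*$ under $\mathcal D_2$ is $O\bigl(k\log m/(\beta^2\lambda m)\bigr)$.*

Thus a solver for the noise-free problem on $O(k)$ examples can be converted into a noise-tolerant learner for all subpopulations of dimension $k$. A conversion polynomial in $k$ is unlikely to exist. It would learn parities with noise in polynomial time, whereas the best known running time is $2^{O(k/\log k)}$ (Blum et al., 2003).

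### 2.2 Real-Valued Labels

Now let $\mathcal H\subseteq[-1,1]^{\mathcal X}$, and let $y_t\in[-1,1]$ have conditional mean $h^*(x_t)$. A set of points is *$\gamma$-shattered* if there are values $v_x$ such that, for every choice of signs $\xi_x$, some $h\in\mathcal H$ has $\xi_x(h(x)-v_x)\ge\gamma$ at all these points. Let $\mathrm{fat}_\gamma(G)$ be the largest size of a $\gamma$-shattered subset of $G$, or one if that size is zero.

**Theorem 2.** *For every $\gamma_0,\delta\in(0,1)$ there is a deterministic online forecaster such that, with probability at least $1-\delta$, for every $G\subseteq\mathcal X$ and every $\gamma\in\{1,\frac12,\frac14,\dots\}$ with $\gamma\ge\gamma_0$,*

$$
\bigl|\{t:x_t\in G,\ |p_t-h^*(x_t)|>4\gamma\}\bigr|\le C\,\frac{\mathrm{fat}_\gamma(G)\log(n/\gamma)+\log(1/\delta)}{\gamma^2}.
$$

Suppose that $\mathrm{fat}_\gamma(G)\le k$ for all $\gamma$, and take $\gamma_0=1/T$ with $T\ge2$. Grouping the errors into the ranges $(4\gamma,8\gamma]$ gives

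$$
\sum_{t\le T:\,x_t\in G}(p_t-h^*(x_t))^2=O\bigl((k\log(nT)+\log(1/\delta))\log T\bigr). \tag{5}
$$

Because the points may be chosen adaptively, this applies to contextual bandits. There the learner sees a context $x_t$, chooses an action $i_t\in[A]$, and receives a reward in $[-1,1]$ with conditional mean $h^*(x_t,i_t)$.

**Corollary 2.** *For every $\epsilon\in(0,1)$ and $T\ge2$ there is a bandit algorithm with the following guarantee against adaptively chosen contexts. Fix any $G\subseteq\mathcal X$ with $\mathrm{fat}_\gamma(G\times[A])\le k$ for all $\gamma$, and let $T_G$ be the number of rounds $t\le T$ with $x_t\in G$. Then*

$$
\mathbb E\sum_{t\le T:\,x_t\in G}\Bigl(\max_i h^*(x_t,i)-h^*(x_t,i_t)\Bigr)\le\epsilon\,\mathbb E[T_G]+O\Bigl(\frac{Ak\log^2(nAT)}{\epsilon}\Bigr).
$$

Every subpopulation therefore reaches average regret $2\epsilon$ after $\tilde O(Ak/\epsilon^2)$ of its own visits.

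### 2.3 Pseudo-code

> **Learning with Critics (LWC)**
>
> **Input:** the domain $\mathcal X$, a consistency oracle for $\mathcal H$, parameters $\beta,\delta,k_{\max},K$, and optionally a base learner.
>
> **Initialization:** for $k=1,\dots,k_{\max}$:
> - Set $r_k=16k$ and $\omega_k=\frac1{2n}(2nr_k+1)^{-r_k}$.
> - Set $N_k=64\beta^{-2}\log\frac1{\omega_k\delta}+10K/\beta$ and $B_k=\lfloor N_k/r_k\rfloor+1$.
> - Create a table with parameters $(r_k,B_k)$. Give each of its critics weight $\omega_k$ and scale $\beta$.
>
> The base learner, if present, is one more critic, with weight $1/2$ and scale $\beta$. It objects to the label that it does not predict.
>
> **Loop over $t=1,2,\dots$:**
> 1. Receive $x_t$.
> 2. Each critic considers the two statements about $x_t$. It announces $[\beta,1]$ if it objects only to "$h(x_t)=-1$", and $[-1,-\beta]$ if it objects only to "$h(x_t)=1$". Otherwise it announces $[-1,1]$.
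> 3. Solve (3) and predict $\hat y_t=\mathrm{sign}(p_t)$, where $\mathrm{sign}(0)=1$.
> 4. Update every table with the claim "$h(x_t)=\hat y_t$".
> 5. Receive the label and update the weights by (4).

### 2.4 Related Work

For clean i.i.d. data, every consistent hypothesis has small error on any fixed group, at a rate governed by the VC dimension of the class on that group. This underlies Theorem 2 of Shalev-Shwartz and Wexler (2016) and is stated explicitly by Ardeshir et al. (2026). Bergam et al. (2026) study noise-free multi-group learning in the transductive model. In regression, Schmidt-Hieber and Zamolodtchikov (2022) prove local rates for least squares over Lipschitz functions, and Ma et al. (2022) show that constrained least squares can be suboptimal under covariate shift.

Multi-group learning has been studied in the batch model (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026; Sun et al., 2026) and online (Blum and Lykouris, 2020; Deng et al., 2024). These works allow a different best hypothesis for each group, which we do not. In exchange, they are given a family of groups and pay for its logarithmic size or its VC dimension.

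That cost cannot be avoided by choosing the family well. Split the domain into $\sqrt n$ equal parts, and let $\mathcal H$ contain the hypotheses whose positive points lie within one part. Every set with one point in each part has dimension one. A set of dimension at most $\sqrt n/2$ contains at most half of each part, and hence at most a $2^{-\sqrt n}$ fraction of these sets. A family that covers them all therefore has either $2^{\sqrt n}$ members or a member of dimension above $\sqrt n/2$. We know of no earlier online bound of the form of Theorem 1, even for clean labels and unlimited computation.

The forecaster is built from known ideas: specialists (Freund et al., 1997) and defensive forecasting (Vovk et al., 2005). Correcting a predictor against a family of auditors is the approach of multicalibration (Hébert-Johnson et al., 2018). Experts that follow a learner with the help of a short piece of advice appear in Ben-David et al. (2009). The illustration after Definition 1 is in the spirit of the clique versus independent set protocol of Yannakakis (1991). Corollary 2 uses the reduction of Abe and Long (1999) and Foster and Rakhlin (2020). The new ingredients are the table and Lemmas 1 and 2.

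## 3. Why

We first compare LWC with a learner that is told $G$ and cares about nothing else. The following lemma is the standard mistake tree argument of Littlestone (1988), with each point repeated. Recall that the Littlestone dimension of a class is the largest depth of a complete binary tree, with points at its internal nodes, in which every root-to-leaf sequence of labels is realized by a hypothesis. It is at least the VC dimension.

**Lemma 4.** *Let $\beta\le1/2$, and let $\mathcal H|_G$ have Littlestone dimension $d$. For every learner, possibly randomized, there are a target and a sequence of points in $G$ on which it makes at least $d/(112\beta^2)$ mistakes with probability at least $1/14$.*

So, for $\beta\le1/2$ and small constant $\delta$, Theorem 1 is within a factor $O(\log n)$ of the best possible bound for *every* class and *every* $G$ on which the hypotheses do not all agree.

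The logarithm is needed in general. Take $k$ independent thresholds, each on its own line of $\lfloor n/k\rfloor$ points. The VC dimension is $k$ and the Littlestone dimension is at least $k\lfloor\log_2(n/k)\rfloor$. This matches the term $k\log n/\beta^2$ whenever $k\le n^{0.99}$. The example presents only about $k\log_2(n/k)$ distinct points, so it also shows that $\log n$ cannot be replaced by $\log|G|$.

### 3.1 An Exponential Gap

The domain consists of one rare point $z$ and the typical points $(i,b)\in[d]\times\{\pm1\}$. The class contains the constant hypothesis $h_0\equiv-1$. For each $u\in\{\pm1\}^d$ it also contains the hypothesis $h_u$ with $h_u(z)=1$ and $h_u(i,b)=bu_i$. Each label is flipped with probability $0.1$.

**Lemma 5.** *Each of the following learners can be forced to make $\Omega(d)$ expected mistakes on the single point $z$:*

*(a) any learner that predicts with a minimizer of the average zero-one loss on the past examples;*

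*(b) the posterior majority vote, for any prior of full support on $\mathcal H$.*

For constant $\delta$, LWC makes $O(\log d)$ mistakes on $z$. Part (b) shows that this cannot be achieved just by choosing good initial weights for the hypotheses.

### 3.2 Learning Rare Examples after Typical Ones

Shalev-Shwartz and Wexler (2016) observed that typical examples remove most hypotheses, so that the rare examples need only distinguish among the survivors. Our learner can enjoy the same benefit. In *LWC with pruning* we take $k_{\max}=n$ and $V_1=\mathcal H$. We let $V_{t+1}$ consist of the members of $V_t$ that are refuted in no table at the end of round $t$. We make no claim about the running time of this variant.

**Theorem 3.** *With probability at least $1-\delta$, LWC with pruning satisfies the following for all times $1=t_0<t_1<t_2<\cdots$ and all sets $G_1,G_2,\ldots\subseteq\mathcal X$ simultaneously. Let $\mathcal H_0=\mathcal H$, and for $j\ge1$ define*

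$$
k_j=\max\{1,\mathrm{VC}(\mathcal H_{j-1}|_{G_j})\},
$$

$$
\mathcal H_j=\Bigl\{h\in\mathcal H_{j-1}:\ \bigl|\{t\in[t_{j-1},t_j):x_t\in G_j,\ h(x_t)\ne h^*(x_t)\}\bigr|\le2\Phi(k_j)\Bigr\}.
$$

*Then, for every $j\ge1$, the learner makes at most $\Phi(k_j)$ mistakes on $G_j$ from round $t_{j-1}$ onward.*

To see the connection, take $G_1=\mathcal X$. Suppose that the points before round $t_1$ are drawn i.i.d. from a mixture in which the typical distribution $\mathcal D_1$ has weight at least $1/2$. Let $t_1$ be a sufficiently large constant multiple of $\Phi(\dim(\mathcal X))/\epsilon$. Chernoff's bound and a union bound over $|\mathcal H|\le(n+1)^{\dim(\mathcal X)}$ hypotheses show that, with probability $1-\delta$, every member of $\mathcal H_1$ has error at most $\epsilon$ on $\mathcal D_1$.

From then on, each rare set $G_2$ pays only for the dimension of this reduced class on $G_2$, in whatever order its examples arrive. What is learned on $G_2$ then helps a still rarer set $G_3$, and so on. The learner knows none of the sets or times, and there is no charge for the number of stages.

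## 4. Robustness

So far the wrong labels have been random, and they could outnumber the rare examples by any factor. We now add labels chosen by an adversary.

**Theorem 4.** *Suppose that in at most $K$ rounds the environment replaces the label after seeing it, and that the learner is given $K$. Then Theorems 1 and 3 hold with an additional term $O(K/\beta)$ in every mistake bound, including $\Phi$. Theorem 2 holds with an additional term $O(K/\gamma)$.*

The number $K$ must count all outliers, including those outside $G$. To see this, let $\mathcal H$ consist of the two constant functions. Present $K$ distinct points, and give each the label opposite to the prediction. Declare the more frequent label to be the target, and let $G$ be the set of points that received it. Then $G$ has dimension one and contains no outlier, yet the deterministic learner errs on it at least $K/2$ times. A condition such as "fewer outliers than rare examples" is therefore needed for adversarial outliers, while Theorem 1 shows that random noise requires no such condition.

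## A. Proof of Theorem 1

We carry the number of outliers $K$ through the proofs of Theorems 1–3. This also proves Theorem 4.

### A.1 Background

**Sauer's lemma** (Sauer, 1972). A subset of $\{0,1\}^j$ of VC dimension at most $k$ has at most $\sum_{i\le k}\binom ji$ elements. We use it together with the estimate

$$
\sum_{i\le k}\binom ji\le2^k\sum_{i}\binom ji2^{-i}=2^k(3/2)^j. \tag{6}
$$

**Ville's inequality** (Ville, 1939). A nonnegative supermartingale that starts at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.

### A.2 The critics

**Proof of Lemma 1.** Consider only the rounds $1,\dots,T$, and call a statement or pattern *true* if $h$ satisfies it. Since $h\in V_T$, no true pattern has its counter set to $\infty$. Its counter starts at zero and grows by at most one per round.

Let $\sigma_r$ be a true pattern that reaches level $r$. For $j=r-1,\dots,0$, choose $\sigma_j$ among the true patterns containing $\sigma_{j+1}$ to be the first to reach level $j+1$, breaking ties arbitrarily. Such a pattern exists because $\sigma_{j+1}$ itself reaches that level. Let $\tau_j$ be the round at whose end $\sigma_j$ reaches level $j+1$. We show that the critic $(\sigma_0,\dots,\sigma_{r-1})$ has both required properties.

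Suppose that in some round $\sigma_j$ is at level $j$ and doubts a true statement $a$. Then $\sigma_j\cup\{a\}$ is a true pattern that contains $\sigma_{j+1}$. It has already reached level $j+1$, while $\sigma_j$ has not. This contradicts the choice of $\sigma_j$, so the critic never objects to a true statement.

The pattern $\sigma_j$ climbs from level $j$ to level $j+1$ by doubting the learner's claim in $B$ rounds. In each of them it is at level $j$, so the critic objects to the claim. These rounds are no later than $\tau_j$. For $j\ge1$ they are also later than $\tau_{j-1}$, because $\sigma_j$ was a candidate in the choice of $\sigma_{j-1}$ and so cannot reach level $j$ before the end of round $\tau_{j-1}$. The $r$ groups of $B$ rounds are therefore disjoint. ∎

**Proof of Lemma 2.** Suppose that $|E|\ge32rB$, and let $\rho=r/(4|E|)\le1/128$. Mark the rounds of $E$ independently. A round gets the mark $\mathsf a$ with probability $\rho$, the mark $\mathsf b$ with probability $\rho$, and otherwise no mark. A round $t$ marked $\mathsf a$ *selects* the statement $a_t$, and one marked $\mathsf b$ selects $b_t$.

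Let $J$ be the set of marked rounds. Let $\mathcal E$ be the event that $|J|>r$ or that some member of $V_{t_0}$ satisfies all the selected statements. We derive contradictory bounds on its probability.

*Upper bound.* Given $J$, the marking is uniform on $\{\mathsf a,\mathsf b\}^J$. The markings whose selected statements are satisfied by a member of $V_{t_0}$ form a set of VC dimension at most $k$. By (6), the probability of obtaining such a marking is at most

$$
2^k\,\mathbb E\bigl[(3/4)^{|J|}\bigr]=2^k(1-\rho/2)^{|E|}\le2^ke^{-r/8}.
$$

By Markov's inequality,

$$
\mathbb P(|J|>r)\le e^{-r}\bigl(1+2\rho(e-1)\bigr)^{|E|}\le e^{-r+(e-1)r/2}\le e^{-r/8}.
$$

Since $r=16k$, we obtain

$$
\mathbb P(\mathcal E)\le2^{k+1}e^{-2k}\le(4/e^2)^k<e^{-k/2}. \tag{7}
$$

*Lower bound.* Condition on the set of rounds marked $\mathsf b$. If there are more than $r$ of them, then $\mathcal E$ holds. Otherwise, let $\sigma$ be the pattern they select. Since $h$ satisfies $\sigma$ and is not refuted, the counter of $\sigma$ at the end of round $T$ is less than $rB$. Each remaining round of $E$ is marked $\mathsf a$ independently with probability $\rho'=\rho/(1-\rho)$.

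Scan the rounds backward, $t=T,T-1,\dots,t_0$, revealing whether a round is marked $\mathsf a$ only on reaching it. Call round $t$ an *obstacle* if the current pattern $\sigma$ doubted $a_t$ in that round. If $t$ is not marked $\mathsf a$, move on. If it is, apply the first of these rules that fits:

- If $t$ is an obstacle, stop and *fail*.
- If this is the $(r+1)$st mark revealed, counting the marks $\mathsf b$, stop and *succeed*.
- Otherwise, replace $\sigma$ by $\sigma\cup\{a_t\}$ and move on.

The scan also succeeds if it gets past round $t_0$.

Follow the counter of the current pattern as time is rewound. It starts below $rB$. Rewinding from the end of a round to its start lowers it by one if the round is an obstacle, and leaves it unchanged otherwise. A finite counter does not change between rounds.

When $a_t$ is added, $\sigma\cup\{a_t\}$ has at most $r$ statements and $\sigma$ did not doubt $a_t$. Hence the level of $\sigma\cup\{a_t\}$ in round $t$ is at most that of $\sigma$, and the counter we follow rises by less than $B$. There are at most $r$ additions, and counters are nonnegative. Two consequences follow.

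First, the counter stays finite. If the scan gets past round $t_0$, the final pattern had a finite counter in that round, so some member of $V_{t_0}$ satisfies it. Success of either kind thus implies $\mathcal E$.

Second, every run of the scan meets at most $2rB$ obstacles. Whether a round is an obstacle is determined before we reveal whether it is marked $\mathsf a$. Each obstacle therefore causes failure with conditional probability at most $\rho'$. By induction on the number of obstacles that may remain, the scan succeeds with probability at least $(1-\rho')^{2rB}$.

Finally, $1/(1-\rho')=1+\rho/(1-2\rho)\le e^{2\rho}$. Therefore

$$
\mathbb P(\mathcal E)\ge e^{-4\rho rB}=e^{-r^2B/|E|}\ge e^{-r/32}=e^{-k/2},
$$

which contradicts (7). ∎

### A.3 The forecaster

**Proof of Lemma 3.** Fix a critic and drop the subscript $e$. Let $y_t$ be the label as drawn and $\tilde y_t$ the label as received. Write $s_t=s(p_t)$ and

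$$
z_t=s_t(y_t-p_t)/16,\qquad \tilde z_t=s_t(\tilde y_t-p_t)/16 .
$$

Both have absolute value at most $|s_t|/8\le\gamma/8$. Hence $|\log(1+z_t)|$ and $|\log(1+\tilde z_t)|$ are at most $\gamma/7$.

By (3), the update (4) preserves the total weight, and all weights remain positive. So no weight ever exceeds one, and

$$
\sum_{t\le T}\log(1+\tilde z_t)\le\log(1/\omega). \tag{8}
$$

Call round $t$ *good* if the critic's interval contains $\mu_t$. This is determined before $y_t$ is drawn. In a good round, $s_t(\mu_t-p_t)\ge s_t^2$. Using $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, we see that the conditional expectation of $1/(1+z_t)$ in a good round is at most

$$
1-s_t^2/16+s_t^2/32\le e^{-s_t^2/32}.
$$

Thus the product of $e^{s_t^2/32}/(1+z_t)$ over the good rounds $t\le T$ is a nonnegative supermartingale in $T$. By Ville's inequality, it stays below $1/(\omega\delta)$ except with probability $\omega\delta$. These failure probabilities sum to at most $\delta$ over all critics.

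On the remaining event, (8) gives, for every $T$,

$$
\frac1{32}\sum_{t\le T\text{ good}}s_t^2
\le\log\frac1{\omega\delta}+\sum_{t\le T\text{ good}}\log(1+z_t)
\le2\log\frac1{\omega\delta}+\frac{(U+2K)\gamma}{7}.
$$

Whenever $p_t$ is at distance at least $\gamma$ from the interval, $s_t^2=\gamma^2$. The number of such rounds is therefore at most

$$
U+\frac{64}{\gamma^2}\log\frac1{\omega\delta}+\frac{32(U+2K)}{7\gamma},
$$

which is at most the stated bound. ∎

### A.4 Completing the proof

The initial weights in LWC sum to at most one, so Lemma 3 applies. Assume that its event holds.

We claim that $h^*$ is never refuted. Otherwise, let $T$ be the first round at whose end it is refuted, say in table $k$. Then $h^*\in V_T$, with or without pruning. Lemma 1 gives a critic that, in the first $T$ rounds, objects to no true statement and objects to at least $r_kB_k>N_k$ claims.

Since $\mu_th^*(x_t)\ge\beta$, this critic's interval always contains $\mu_t$, so $U=0$. Whenever it objects to the learner's claim, the opposite statement is true and draws no objection. Its interval is then at distance at least $\beta$ from $p_t$. Lemma 3 allows at most $N_k$ such rounds, a contradiction.

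Now fix $G$ with $k=\dim(G)\le k_{\max}$, and fix any $T$. Let $E$ be the set of mistakes on $G$ up to round $T$, and for $t\in E$ let $b_t$ be "$h(x_t)=h^*(x_t)$". If two rounds $t,t'\in E$ have the same point, then $a_t$ and $b_{t'}$ are contradictory. A shattered set of rounds therefore has distinct points, and these form a subset of $G$ shattered by $\mathcal H$. Lemma 2 with $t_0=1$ gives

$$
|E|<32r_kB_k\le32(N_k+r_k)=O\Bigl(\frac{k\log n+\log(1/\delta)}{\beta^2}+\frac K\beta\Bigr),
$$

where we used $r_k\le16n$. Since $T$ is arbitrary, this bounds $M(G)$.

For the base learner's critic, $U=M_{\rm base}$. Whenever LWC disagrees with the base learner, $p_t$ is at distance at least $\beta$ from that critic's interval. By Lemma 3, LWC makes at most

$$
M_{\rm base}+64\beta^{-2}\log(2/\delta)+10(M_{\rm base}+K)/\beta
$$

mistakes.

Finally, there are $n^{O(k_{\max})}$ patterns and critics. The oracle is used only to decide which counters are infinite in the first round. The left side of (3) is piecewise linear with at most four breakpoints per critic, so the equation can be solved within the stated number of operations. ∎

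## B. Proofs for Sections 2.1 and 2.2

**Proof of Corollary 1.** Given a test point $x$, take the unordered set $\{x_1,\dots,x_m,x\}$ as the domain. Run LWC with $n=m+1$, $k_{\max}=k$ and $\delta=1/(m+1)$. Draw $j$ uniformly from $\{0,\dots,m\}$, feed the first $j$ examples, and predict on $x$.

Let $G$ be a set of dimension at most $k$ that supports $\mathcal D_2$, and let $x\sim\mathcal D$. By exchangeability, the probability that $x\in G$ and the prediction differs from $h^*(x)$ equals $\mathbb E[M(G)]/(m+1)$, where $M(G)$ refers to a run on $m+1$ i.i.d. examples. Conditionally on the points, Theorem 1 gives $\mathbb E[M(G)]\le\Phi(k)+1$. Since $\lambda\mathcal D_2\le\mathcal D$, dividing by $\lambda$ proves the claim. ∎

**Proof of Theorem 2.** For each scale $\gamma$ in the theorem, use the statements "$h(x)\le u$" and "$h(x)\ge u$" with $u\in\gamma\mathbb Z\cap[-3,3]$. Thus $|\mathcal A|\le14n/\gamma$. For each $k\le n$ run two tables with $r=16k$, one for underestimates and one for overestimates. Give each of their critics scale $\gamma$, and set

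$$
\omega=\frac{\gamma}{4n}(r|\mathcal A|+1)^{-r},\qquad
N=\frac{64}{\gamma^2}\log\frac1{\omega\delta}+\frac{10K}\gamma,\qquad
B=\lfloor N/r\rfloor+1 .
$$

The weights of all critics in all tables sum to at most one. Pass them to a single forecaster, and assume the event of Lemma 3. We describe and analyze the tables for underestimates. The others are symmetric.

The claim in round $t$ is "$h(x_t)\le u_t$", where $u_t$ is the grid point in $[p_t+\gamma,p_t+2\gamma)$. Before $p_t$ is chosen, each critic finds the largest $u$ for which it objects to "$h(x_t)\le u$". It clips $u$ to $[-1,1]$ and announces $[u,1]$. If there is no such $u$, it announces $[-1,1]$.

A critic that objects to no true statement announces an interval containing $h^*(x_t)=\mu_t$. If it also objects to the claim, then $u_t<h^*(x_t)\le1$ and its interval lies in $[u_t,1]$, at distance at least $\gamma$ from $p_t$. Since $rB>N$, Lemmas 1 and 3 show, as in Section A.4, that $h^*$ is never refuted.

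Fix $G$, $\gamma$ and $T$, and use the table with $k=\mathrm{fat}_\gamma(G)$. Let $E$ consist of the rounds $t\le T$ with $x_t\in G$ and $h^*(x_t)>p_t+4\gamma$. For $t\in E$, let $b_t$ be the true statement "$h(x_t)\ge u_t+2\gamma$".

If $x_t=x_{t'}$ and $u_t\le u_{t'}$, then $a_t$ and $b_{t'}$ are contradictory. A shattered set of rounds therefore has distinct points, and these are $\gamma$-shattered with the values $u_t+\gamma$. Lemma 2 gives $|E|<32(N+r)$, which is the required bound because $\log(1/\omega)=O(k\log(n/\gamma))$. ∎

**Proof of Corollary 2.** Run the forecaster of Theorem 2 on $\mathcal X\times[A]$, with $\gamma_0=\delta=1/T$. In a given round, let $g_i$ be the forecast it would make at $(x_t,i)$. Write $f_i=h^*(x_t,i)$, $\Delta_i=\max_jg_j-g_i$ and $\Gamma=(A+1)/\epsilon$. Play action $i$ with probability $q_i=1/(\nu+\Gamma\Delta_i)$, where $\nu\in[1,A]$ makes these probabilities sum to one. Then feed the chosen pair and its reward to the forecaster.

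Let $i^*$ maximize $f_i$, and let $S=\sum_iq_i(g_i-f_i)^2$. The conditional expected regret of the round is

$$
\sum_iq_i\Delta_i+\sum_iq_i(g_i-f_i)+(f_{i^*}-g_{i^*})-\Delta_{i^*}.
$$

The first term equals $(A-\nu)/\Gamma$. The second is at most $\sqrt S\le1/\Gamma+\Gamma S/4$. The third is at most

$$
\sqrt{S/q_{i^*}}\le\frac1{\Gamma q_{i^*}}+\frac{\Gamma S}4=\frac\nu\Gamma+\Delta_{i^*}+\frac{\Gamma S}4 .
$$

The regret is therefore at most $(A+1)/\Gamma+\Gamma S/2\le\epsilon+AS/\epsilon$. Sum over the rounds with $x_t\in G$, take expectations, and apply (5) to $G\times[A]$. The failure event adds at most $4T\delta=4$ to the expected squared error. ∎

## C. Proofs for Section 3

**Proof of Lemma 4.** Choose a uniformly random path in a Littlestone tree of depth $d$, and a target that realizes it. Present the points of the path in order, each $L=\lfloor1/(4\beta^2)\rfloor\ge1/(8\beta^2)$ times. Flip labels with probability exactly $(1-\beta)/2$.

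Given everything that precedes a node, its true label is uniform. The two possible distributions of one noisy label have KL divergence $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. By Pinsker's inequality, the two distributions of up to $L$ labels have total variation distance at most $1/\sqrt2$. Each prediction is thus wrong with probability at least $(1-1/\sqrt2)/2>1/7$.

The fraction of mistakes among the $dL$ rounds lies in $[0,1]$ and has mean above $1/7$. It is therefore at least $1/14$ with probability at least $1/14$. Some fixed path has the same property. ∎

**Proof of Lemma 5.** (a) Let the target be $h_0$. Present $(1,1),\dots,(d,1)$ once each, and then present $z$ for $d$ rounds. Let $F$ be the number of flips among the first $d$ labels. Some $h_u$ fits all these labels. After $j$ presentations of $z$, that hypothesis has at most $j$ errors, while $h_0$ has at least $F$. So every minimizer errs on $z$ as long as $j<F$, and $\mathbb E[F]=d/10$.

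(b) Let $\pi$ be the prior and let $q=1-\pi(h_0)$. One label changes the posterior odds between the two labels of $z$ by a factor of at most $9$. If these odds are at least $2^{d/2}$ in favor of the wrong label, then repeating $z$ causes at least $d\log 2/(2\log9)>d/7$ mistakes. If $\pi(h_0)\le2^{-d/2}q$, this situation holds from the start for the target $h_0$.

Otherwise, some $u$ has $\pi(h_u)\le2^{-d}q<2^{-d/2}\pi(h_0)$. Take $h_u$ as the target, and cycle through the points $(i,-u_i)$. The hypotheses $h_u$ and $h_0$ agree on these points, so their posterior ratio stays fixed. Every other hypothesis is wrong on one of them, so its posterior relative to $h_u$ tends to zero almost surely. After enough cycles, with probability at least $1/2$, the odds for the wrong label of $z$ exceed $2^{d/2}$. Then present $z$ repeatedly. ∎

**Proof of Theorem 3.** Assume the event of Lemma 3. Section A.4 shows that $h^*$ is never refuted, so $h^*\in V_t$ for all $t$.

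Fix $s\le T$, a set $G$, and any $h\in V_{T+1}$. This hypothesis is not refuted at the end of round $T$. Apply Lemma 2 as in Section A.4, with $h$ in place of $h^*$ and with starting round $s$. It gives

$$
\bigl|\{t\in[s,T]:x_t\in G,\ \hat y_t\ne h(x_t)\}\bigr|\le\Phi\bigl(\max\{1,\mathrm{VC}(V_s|_G)\}\bigr). \tag{9}
$$

We prove by induction that $V_{t_j}\subseteq\mathcal H_j$. This holds for $j=0$. Suppose that $V_{t_{j-1}}\subseteq\mathcal H_{j-1}$. For $s=t_{j-1}$ and $G=G_j$, the right side of (9) is then at most $\Phi(k_j)$. Taking $h=h^*$ and letting $T$ grow gives the asserted mistake bound.

Now take $T=t_j-1$ and any $h\in V_{t_j}$. Among the rounds $t\in[t_{j-1},t_j)$ with $x_t\in G_j$, each of $h$ and $h^*$ disagrees with the learner at most $\Phi(k_j)$ times. They therefore disagree with each other at most $2\Phi(k_j)$ times. Since also $h\in V_{t_{j-1}}\subseteq\mathcal H_{j-1}$, we conclude that $h\in\mathcal H_j$. ∎
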